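# Asymptotic Theory for Regularized System Identification with FIR Order Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel-based regularization is used when the order $n$ of a finite impulse response (FIR) model is comparable to the sample size $N$. Its asymptotic theory mostly keeps $n$ fixed, and then the effect of regularization vanishes at first order. We develop the first order theory for $n/N\to\gamma\in(0,\infty)$, with the Toeplitz regression matrix generated by one record of filtered white noise. For deterministic systems, we find the limits of the empirical Bayes (EB) cost, of the hyper-parameter estimator, and of the model error in every frequency band. The input needs only finite variance and may be arbitrarily ill-conditioned. The main finding is that frequencies decouple: each limit is an integral over frequency of a universal function of the local signal-to-noise profile. This yields a regularized counterpart of Ljung's $n/N$ variance formula, with a frequency-dependent effective order and a remainder that is uniform in the signal-to-noise ratio. We also show that the theory for independent regressors can be wrong here by an unbounded factor, and that ill-conditioning can accelerate the convergence of the EB estimator.

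## I. Introduction

Regularized system identification estimates a long impulse response by regularized least squares (RLS). Prior knowledge on decay and smoothness is encoded in a kernel, whose hyper-parameter is most often tuned by the empirical Bayes (EB) method [1]–[3]. The method is meant for model orders that are a sizeable fraction of the sample size. For example, [2] uses $n=125$ with $N=375$ or $500$.

The asymptotic theory has mainly been developed for fixed $n$. Limits of hyper-parameter estimators were found in [4], [5]. Ju, Mu, Ljung and Chen [6] proved asymptotic normality of the EB estimator for filtered white noise inputs. They observed that RLS and least squares (LS) have the same limit law, and expanded the RLS estimator to third order to expose the influence of the kernel and the input. The excess mean square error of [7] continues this approach. Such expansions treat regularization as a vanishing perturbation, and they are not uniform in $n$. For white inputs, the trace of the second order covariance term in [6] is about $n/N$ times that of the first.

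For $n/N\to\gamma$, exact results on ridge regression are known for independent rows [8]–[10], for separably correlated rows [11], and for circular convolutions with a growing number of channels [12]. None covers a single input record, whose regression matrix has only $N+n-1$ distinct entries. For such matrices, the moment method gives the existence of a limiting eigenvalue distribution [13]–[16]. That distribution does not determine the RLS error, which also depends on the position of the eigenvectors relative to the kernel and the system.

In this paper, we solve the single record problem for a class of kernels that contains the ridge and diagonal correlated (DC) kernels. Theorems 1 and 2 give the exact limits of the EB cost and of the frequency-weighted model error. They do not require the system to be random or to match the kernel. Theorem 3 turns the limits into explicit formulas with controlled remainders. For Gaussian systems, we then obtain confidence intervals and a strict improvement over oracle-tuned output error methods. Finally, we revisit the conjecture on ill-conditioning that motivated [6].

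Section II gives the setting and the problem statement. Section III treats the EB estimator, Section IV the corresponding RLS estimator, and Section V ridge regression. All proofs are in Appendix A.

## II. Preliminary and Problem Statement

### A. FIR Model Estimation

Fix $\gamma\in(0,\infty)$, let $n=\lfloor\gamma N\rfloor$, and consider

$$y(t)=\sum_{k=1}^n g_k u(t-k)+v(t),\qquad t=1,\dots,N. \tag{1}$$

In matrix form, $Y=\Phi\theta_0+V$, where $[\Phi]_{t,k}=u(t-k)$ is known and $\theta_0=[g_1,\dots,g_n]^T$. We put $g_k=0$ for other $k$, and $G_0(\omega)=\sum_k g_ke^{-ik\omega}$. Frequency integrals are over the circle, with $d\bar\omega=d\omega/2\pi$. The variable $\tau\in[0,\gamma]$ stands for the scaled lag $k/N$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $e_k$ is the $k$th coordinate vector.

**Assumption 1.** $u(t)=\sum_{m\ge0}h(m)e(t-m)$, where $0<\sum_m|h(m)|<\infty$ and $e(t)$ is i.i.d. with mean $0$ and variance $1$.

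The input spectrum $S_u(\omega)=|\sum_m h(m)e^{-im\omega}|^2$ is then positive almost everywhere. It may have zeros, in which case the condition number of $\Sigma=\mathbb E\,\Phi^T\Phi/N$ tends to infinity.

**Assumption 2.** $v(t)$ is i.i.d., independent of $e$, with mean $0$, variance $\sigma^2>0$ and finite fourth moment.

**Assumption 3.** The vectors $\theta_0$, one for each $N$, are deterministic and satisfy the following conditions.

1. $\sup_N\|\theta_0\|<\infty$ and $\sup_\omega|G_0(\omega)|^2=o(N)$.
2. $g_k\to0$ and $g_{n+1-k}\to0$ for every fixed $k$.
3. There is a finite positive measure $W$ such that, for all continuous $a$ and all integers $j$,

$$\sum_k a(k/N)\,g_kg_{k+j}\to\int a(\tau)e^{ij\omega}\,W(d\tau,d\omega). \tag{2}$$

**Remark 1.** The measure $W$ is the Wigner measure [17] of the impulse response. It describes how the energy is spread over lag and frequency. Condition 3 only selects a subsequence: the limits exist along one by a diagonal argument, and for $a\ge0$ they are positive definite in $j$. Condition 1 allows any bounded $H_\infty$ norm and excludes a dominant resonance of width $1/N$. Condition 2 excludes energy trapped at the two ends of the lag window.

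For example, let $g_k=N^{-1/2}e^{-\beta k/2N}w(k)$, where $w$ is a typical realization of a Gaussian ARMA process with spectrum $S_w$. Then $W=e^{-\beta\tau}S_w(\omega)\,d\tau\,d\bar\omega$. A fixed stable system delayed by $\lfloor\tau_0N\rfloor$ samples, with $0<\tau_0<\gamma$, gives a singular $W$.

### B. The Regularized Least Squares Method

For a kernel matrix $P(\eta)$ and a candidate noise variance $s$, the RLS estimator is

$$\hat\theta(\eta,s)=P(\eta)\Phi^TQ^{-1}Y,\qquad Q=\Phi P(\eta)\Phi^T+sI_N. \tag{3}$$

*1) Kernel design.* We scale the kernel so that the prior energy is bounded and the prior memory is comparable to $n$.

**Assumption 4.** The hyper-parameter $\eta$ ranges over a compact subset $\Omega$ of a Euclidean space, and

$$N[P(\eta)]_{k,l}=r_{k-l}(k/N,l/N;\eta). \tag{4}$$

Each $r_j(\cdot,\cdot;\eta)$ is Lipschitz on $[0,\gamma]^2$. The sequence $(r_j)_j$ has finite norm $\sum_j\|r_j\|_\infty$ and is Lipschitz in $\eta$ for this norm. Moreover, $P(\eta)$ is symmetric and $NP(\eta)\succeq\kappa I$ for a constant $\kappa>0$.

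The *symbol* of the kernel is

$$p_\eta(\tau,\omega)=\sum_jr_j(\tau,\tau;\eta)e^{ij\omega}.$$

It is continuous, even in $\omega$, and at least $\kappa$. A related time-frequency description of kernels appears in [18]. The main example is the DC kernel [2] with decay rate $\alpha=e^{-\beta/N}$:

$$[P]_{k,l}=\frac cN\alpha^{(k+l)/2}\rho^{|k-l|},\qquad p_\eta=ce^{-\beta\tau}S_\rho(\omega),\qquad S_\rho(\omega)=\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2}. \tag{5}$$

Here $\eta=(c,\beta,\rho)$ with $c>0$, $\beta\ge0$ and $|\rho|<1$. Ridge regression is the case $\beta=\rho=0$. Finite sums of such kernels are also covered.

*2) Hyper-parameter estimation.* Let $\Xi\subset(0,\infty)$ be compact, possibly equal to $\{\sigma^2\}$. The EB estimator $(\hat\eta,\hat s)$ is any measurable minimizer over $\Omega\times\Xi$ of

$$F_N(\eta,s)=N^{-1}\big(Y^TQ^{-1}Y+\log\det Q\big). \tag{6}$$

### C. Problem Statement

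Let $\hat G$ be the frequency response of $\hat\theta(\eta,s)$. For a continuous real weight $\psi$, define

$$E_N(\psi;\eta,s)=\int\psi(\omega)\,|\hat G(\omega)-G_0(\omega)|^2\,d\bar\omega. \tag{7}$$

The weight $\psi=1$ gives $\|\hat\theta-\theta_0\|^2$, and $\psi=S_u$ gives the excess prediction error on new data. We seek the limits of $(\hat\eta,\hat s)$ and $E_N(\psi;\hat\eta,\hat s)$, and their dependence on the input, the kernel and the system.

### D. Some Preliminary Results

The answer is expressed through a *reference model* with white input and diagonal kernel. Let $\zeta(t)$ be i.i.d. circular complex Gaussian with $\mathbb E|\zeta(t)|^2=1$. For a continuous function $x\ge0$ on $[0,\gamma]$, put

$$Z=N^{-1/2}[\zeta(t-k)]\in\mathbb C^{N\times n},\qquad D=\operatorname{diag}\big(x(k/N)\big),\qquad Q_x=I+ZDZ^*.$$

**Lemma 1.** As $N\to\infty$ and $k/N\to\tau$, the following limits exist and are continuous in $(x,\tau)$, with the uniform norm on $x$:

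$$\begin{aligned}
\mathcal L(x)&=\lim N^{-1}\mathbb E\log\det Q_x, &\mathcal J(x,\tau)&=\lim\mathbb E[Z^*Q_x^{-1}Z]_{k,k},\\
\mathcal V(x)&=\lim N^{-1}\mathbb E\|DZ^*Q_x^{-1}\|_F^2, &\mathcal B(x,\tau)&=\lim\mathbb E\|(I-DZ^*Q_x^{-1}Z)e_k\|^2.
\end{aligned}\tag{8}$$

These functions depend only on $\gamma$. The function $\mathcal V$ is a variance and $\mathcal B$ is a squared bias. Together they give the Bayes risk of the reference model:

$$\mathcal M(x):=\mathcal V(x)+\int_0^\gamma x(\tau)\mathcal B(x,\tau)\,d\tau=\lim N^{-1}\mathbb E\operatorname{Tr}(D-DZ^*Q_x^{-1}ZD). \tag{9}$$

## III. Convergence of the EB Hyper-parameter Estimator

Define the signal-to-noise profile at frequency $\omega$ by

$$x_\omega(\tau)=S_u(\omega)\,p_\eta(\tau,\omega)/s. \tag{10}$$

**Theorem 1.** Under Assumptions 1–4, $\sup_{\Omega\times\Xi}|F_N-F|\to0$ in probability, where

$$\begin{aligned}F(\eta,s)={}&\log s+\int\Big\{\mathcal L(x_\omega)+\frac{\sigma^2}{s}\Big[1-\int_0^\gamma x_\omega(\tau)\mathcal J(x_\omega,\tau)\,d\tau\Big]\Big\}d\bar\omega\\&+\frac1s\int S_u(\omega)\,\mathcal J(x_\omega,\tau)\,W(d\tau,d\omega).\end{aligned}\tag{11}$$

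Consequently, the distance from $(\hat\eta,\hat s)$ to the set of minimizers of $F$ tends to zero in probability.

**Remark 2.** For fixed $n$, the limiting cost is $\theta_0^TP^{-1}\theta_0+\log\det P$ [5], [6], which does not involve the input. The cost (11) involves the whole input spectrum. It does not involve the fourth moments of $e$ and $v$, which enter the expansions of [6]. Minimizers on the boundary are allowed. Since the convergence is uniform in $s$, a consistent estimator of $\sigma^2$ may also be plugged in.

We say that the system is *matched* if $\sigma^2\in\Xi$ and, for some $\eta_0\in\Omega$,

$$W=p_{\eta_0}(\tau,\omega)\,d\tau\,d\bar\omega. \tag{12}$$

This restricts only the energy envelope of the deterministic impulse response.

**Proposition 1.** Under Assumptions 1–4, if the system is matched, then $(\eta,s)$ minimizes $F$ if and only if $p_\eta=p_{\eta_0}$ and $s=\sigma^2$.

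Thus EB recovers the envelope and the noise variance for every $\gamma$, including $\gamma>1$.

## IV. Asymptotic Error of the RLS Estimator with EB Hyper-parameter Estimator

### A. The Limit of the Error

**Theorem 2.** Under Assumptions 1–4, for every continuous $\psi$, the error $E_N(\psi;\eta,s)$ converges in probability, uniformly on $\Omega\times\Xi$, to

$$E(\psi;\eta,s)=\int\psi(\omega)\,\mathcal B(x_\omega,\tau)\,W(d\tau,d\omega)+\int\psi(\omega)\frac{\sigma^2}{S_u(\omega)}\mathcal V(x_\omega)\,d\bar\omega. \tag{13}$$

If $F$ has a unique minimizer $(\eta^*,s^*)$, then $E_N(\psi;\hat\eta,\hat s)\to E(\psi;\eta^*,s^*)$ in probability.

For given hyper-parameters, the limiting error near $\omega$ depends on the input, the kernel and the system only near $\omega$. This holds although $\Phi^T\Phi/N-\Sigma$ does not tend to zero.

**Corollary 1.** Under Assumptions 1–4, suppose that the system is matched, and let $x^0_\omega=S_u(\omega)p_{\eta_0}(\cdot,\omega)/\sigma^2$. Then, in probability,

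$$E_N(\psi;\hat\eta,\hat s)\to\int\psi(\omega)\operatorname{MSE}(\omega)\,d\bar\omega,\qquad \operatorname{MSE}(\omega)=\frac{\sigma^2}{S_u(\omega)}\mathcal M(x^0_\omega). \tag{14}$$

For every $\psi\ge0$, this is the smallest value of (13) over all $s>0$ and all kernels satisfying Assumption 4.

### B. Explicit Formulas

Ljung's asymptotic variance of a transfer function estimate is $(n/N)\sigma^2/S_u(\omega)$ [19]. In (14), the factor $n/N$ is replaced by $\mathcal M$. To evaluate it, put

$$d=\int_0^\gamma\frac{x}{1+x}\,d\tau,\qquad d_2=\int_0^\gamma\Big(\frac{x}{1+x}\Big)^2d\tau. \tag{15}$$

**Theorem 3.** Let $x>0$ be continuous on $[0,\gamma]$.

1) It always holds that
$$\mathcal M(x)\ge d+\frac{d\,d_2}{1+2d}. \tag{16}$$

2) If $x$ is nonincreasing and $d\le1/100$, then
$$|\mathcal M(x)-d-d\,d_2|\le Cd^3, \tag{17}$$
where $C$ is an absolute constant, independent of $\gamma$ and of the size of $x$.

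3) With constants depending only on an upper bound for $x$,
$$\begin{aligned}\mathcal L(x)&=\int_0^\gamma\log(1+x)\,d\tau+O(d^2),&\mathcal J(x,\tau)&=\frac{1+O(d)}{1+x(\tau)},\\ \mathcal V(x)&=d_2+O(d^2),&\mathcal B(x,\tau)&=\frac{1+O(d)}{(1+x(\tau))^2}.\end{aligned}\tag{18}$$

For the DC kernel (5), the integral $d$ is elementary. Write $n_{\rm eff}=Nd$ and $\chi(\omega)=cS_\rho(\omega)S_u(\omega)/\sigma^2$, with the parameters taken at $\eta_0$. When $d\le1/100$, (14) and (17) give

$$\operatorname{MSE}(\omega)=\frac{n_{\rm eff}(\omega)}{N}\frac{\sigma^2}{S_u(\omega)}\Big[1+O\Big(\frac{n_{\rm eff}(\omega)}N\Big)\Big],\qquad n_{\rm eff}(\omega)=\frac{1}{\log(1/\alpha)}\log\frac{1+\chi(\omega)}{1+\alpha^{\gamma N}\chi(\omega)}. \tag{19}$$

So the EB-tuned estimator acts like LS with an order chosen separately at each frequency. As $S_u(\omega)\to0$, the LS expression diverges, whereas $n_{\rm eff}(\omega)$ vanishes in proportion to $S_u(\omega)$ and (19) stays bounded.

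**Remark 3.** As $x\to\infty$, the expression $d+d\,d_2$ tends to $\gamma+\gamma^2$. For white inputs, these are the leading parts of the first and second order LS covariance terms of [6]. The value $d$ is what (9) would give if $Z^*Z=I$. Hence (16) shows that the randomness of the input has a strictly positive cost.

**Remark 4.** Suppose that $W$ has density $w$ and $s=\sigma^2$. Up to a constant, the leading terms of (18) turn (11) into

$$\iint\Big[\log(1+x_\omega)+\frac{1+S_uw/\sigma^2}{1+x_\omega}\Big]d\tau\,d\bar\omega.$$

This is a locally stationary Whittle criterion, cf. [20]. It fits $p_\eta$ to $w$ mainly where they exceed the noise floor $\sigma^2/S_u$.

### C. Discussions

Confidence intervals are named in [6] as a goal of the asymptotic theory. Comparison with oracle-tuned prediction error methods is a standard benchmark [2], [3]. We address both under the model from which EB is derived.

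**Assumption 5.** $V$ is Gaussian, $\sigma^2\in\Xi$, and $\theta_0\sim\mathcal N(0,P(\eta_0))$ is independent of $(e,v)$. No other point of $\Omega$ has the same symbol as $\eta_0\in\Omega$.

**Proposition 2.** Under Assumptions 1, 2, 4 and 5, $(\hat\eta,\hat s)\to(\eta_0,\sigma^2)$ in probability and (14) holds. Moreover, $\hat\theta=\hat\theta(\hat\eta,\hat s)$ has the following properties.

1) Let $\hat\Pi=(P(\hat\eta)^{-1}+\Phi^T\Phi/\hat s)^{-1}$. For any deterministic nonzero vectors $a_N\in\mathbb R^n$,
$$\frac{a_N^T(\hat\theta-\theta_0)}{(a_N^T\hat\Pi a_N)^{1/2}}\xrightarrow{d}\mathcal N(0,1). \tag{20}$$

2) Let $\hat Y_1,\dots,\hat Y_{m_N}\in\mathbb R^N$ be functions of the data with $\hat Y_i^T(Y-\hat Y_i)=0$ and $\log m_N=o(N)$. Put
$$f_0=\iint x^0_\omega(\tau)\mathcal J(x^0_\omega,\tau)\,d\tau\,d\bar\omega,\qquad\sigma_y^2=\sigma^2+\iint S_up_{\eta_0}\,d\tau\,d\bar\omega.$$
Then $f_0>0$, $N^{-1}\|\Phi(\hat\theta-\theta_0)\|^2\to\sigma^2f_0$ in probability, and
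$$\min_iN^{-1}\|\hat Y_i-\Phi\theta_0\|^2\ge\sigma^2f_0\big(1+\sigma^2f_0/\sigma_y^2\big)-o_p(1). \tag{21}$$

The orthogonality condition holds for every local or global least squares fit in a model set closed under scaling. It therefore holds for FIR and output error models of all orders. By (21), EB has a strictly smaller limiting output error than these fits, even when an oracle who knows $\theta_0$ selects the order.

## V. A Special Case: Ridge Regression

Let $P=(c/N)I$ and $\Xi=\{\sigma^2\}$. Let $\Lambda$ have the limiting eigenvalue distribution of $Z^*Z$, so that $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=1+\gamma$. Let $U$ be uniform on the circle and independent of $\Lambda$.

**Proposition 3.** Under Assumption 1, the eigenvalue distribution of $\Phi^T\Phi/N$ converges weakly in probability to the law of $S_u(U)\Lambda$. Suppose also that Assumptions 2, 4 and 5 hold, with true value $c_0$ in the interior of $\Omega$. Put $T=c_0S_u(U)\Lambda/\sigma^2$. Then

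$$\|\hat\theta-\theta_0\|^2\xrightarrow{p}\gamma c_0\,\mathbb E\frac1{1+T}, \tag{22}$$

$$\sqrt N\,(\hat c/c_0-1)\xrightarrow{d}\mathcal N(0,1/\mathcal I),\qquad\mathcal I=\frac\gamma2\,\mathbb E\Big[\Big(\frac T{1+T}\Big)^2\Big]. \tag{23}$$

A product formula of this kind is known for symmetric Toeplitz matrices. It was left open in [16, Remark 2.1(iv)] for the sample autocovariance matrix, a close relative of $\Phi^T\Phi/N$.

**Remark 5.** The conjecture in [6] is that a more ill-conditioned regression matrix slows the convergence of the EB estimator. For fixed $n$ and fixed largest eigenvalue of $\Sigma$, [6] shows that the limiting variance generically grows like $\operatorname{cond}(\Sigma)$. Here $1/\mathcal I$ is finite even when $\operatorname{cond}(\Sigma)\to\infty$. Among inputs of unit power, the two estimators behave differently.

- *The model estimator suffers from coloring.* The function in (22) is convex in $S_u$. So the error increases with $S_u(U)$ in the convex order, and white input is optimal.
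- *The hyper-parameter estimator can benefit.* As $c_0/\sigma^2\to0$, monotone convergence gives $\mathcal I/\mathcal I_{\rm white}\to\int S_u^2\,d\bar\omega$. This exceeds $1$ for every non-white input. For the filter $c_u/(1-aq^{-1})^2$ of [6], normalized to unit power, it tends to infinity as $a\to1$.

**Remark 6.** Let $\gamma>1$. By rank, $\Lambda$ has an atom of mass at least $1-1/\gamma$ at zero. Hence the limiting prediction error $\int S_u\operatorname{MSE}\,d\bar\omega$ is at least $c_0(\gamma-1)$, for every input of unit power and every $\sigma^2$.

Now suppose instead that the rows of $\Phi$ were independent $\mathcal N(0,\Sigma)$ vectors. LS on the $\lfloor N/2\rfloor$ leading eigenvectors of $\Sigma$ would have limiting prediction risk $\sigma^2+2\epsilon$, where

$$\epsilon=\lim \frac{c_0}{N}\sum_{i>N/2}\lambda_i(\Sigma).$$

The Bayes ridge estimator would do no worse. For the filter in Remark 5, Szegő's theorem gives $\epsilon\to0$ as $a\to1$. Letting also $\sigma^2\to0$ shows that the independent row model can underestimate the error by an arbitrarily large factor.

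## VI. Conclusion

We obtained the exact first order behavior of EB-tuned regularized FIR estimation when the order is proportional to the sample size. The problem separates into one white noise problem per frequency, coupled only through the hyper-parameters. Formula (19) then quantifies the advantage of regularization for ill-conditioned inputs.

Three limitations remain. The functions (8) are given by convergent approximations and by Theorem 3, not in closed form. The tuned-correlated and stable spline kernels are not covered, because their symbols are unbounded at $\omega=0$ under this scaling. Finally, we have not assessed the finite sample accuracy numerically.

## Appendix A

Throughout, $X=\Phi/\sqrt N$, $\bar P=NP(\eta)$, $\bar V=V/\sqrt N$ and $\bar Y=X\theta_0+\bar V$. The letter $C$ denotes constants independent of $N$.

### A.1. Two Reductions

Let $\varrho=Q^{-1}\bar Y$ and $\delta=\hat\theta(\eta,s)-\theta_0$. From (3),

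$$\begin{bmatrix}sI&X\\-X^T&\bar P^{-1}\end{bmatrix}\begin{bmatrix}\varrho\\\delta\end{bmatrix}=\begin{bmatrix}\bar V\\-\bar P^{-1}\theta_0\end{bmatrix},\qquad \bar Y^TQ^{-1}\bar Y=s\|\varrho\|^2+\hat\theta^T\bar P^{-1}\hat\theta. \tag{A.1}$$

The symmetric part of the block matrix is bounded below by a positive constant, so its inverse is bounded uniformly in $X$. The event $\|\bar V\|^2\le2\sigma^2$ has probability tending to one. On this event, $\varrho$ and $\delta$ are bounded and Lipschitz in $(s,\bar P,X)$, with constants independent of $N$ and $X$.

The term $N^{-1}\log\det Q$ is Lipschitz too. A change of size $\epsilon$ in $(s,\bar P)$ changes $Q$ by at most a factor $1+C\epsilon$ in the matrix order. For a change in $X$, apply Weyl's inequality to the singular values of $X\bar P^{1/2}$, noting that $z\mapsto\log(s+z^2)$ is Lipschitz. This has two consequences.

First, $F_N$ and $E_N$ are equicontinuous in $(\eta,s)$. So it suffices to prove their convergence at each fixed $(\eta,s)$. The claims about $(\hat\eta,\hat s)$ then follow by compactness.

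Second, we may change $X$ by $o_p(1)$ in norm. Choose $\epsilon_N\to0$ so slowly that $\epsilon_N\sqrt N\to\infty$ and

$$\epsilon_N^{-1}\,\mathbb E\big[e^2\mathbf 1\{|e|>\epsilon_N\sqrt N\}\big]\to0.$$

Replace $e$ by the centered version of $e\mathbf 1\{|e|\le\epsilon_N\sqrt N\}$. The norm of a Toeplitz matrix is at most the sum of the moduli of its generating entries. Hence the expected norm of the change in $X$ is at most

$$C\sqrt N\,\mathbb E\big[|e|\mathbf 1\{|e|>\epsilon_N\sqrt N\}\big]\to0.$$

In Sections A.2 and A.3 we therefore assume

$$\mathbb Ee=0,\qquad\mathbb Ee^2\to1,\qquad|e|\le2\epsilon_N\sqrt N. \tag{A.2}$$

### A.2. Decoupling of Moments

Call a symmetric matrix *local* if its entries have the form on the right of (4), with Lipschitz $r_j$ and $\sum_j\|r_j\|_\infty<\infty$. A *word* is a matrix

$$\mathsf w=A_0X^TXA_1X^TX\cdots X^TXA_r,$$

where each $A_i$ is a finite product of local matrices. Let $a_i(\tau,\omega)$ be the product of the symbols of the factors of $A_i$.

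For continuous functions $\mathbf a=(a_0,\dots,a_r)$ on $[0,\gamma]$, extended by zero, define

$$m(\mathbf a;\tau)=\sum_{\pi}a_0(\tau)\int_{\mathbb R^r}\prod_{i=1}^ra_i(\tau_i)\,\mathbf 1\{0\le\tau_{i-1}+z_i\le1\}\,dz. \tag{A.3}$$

The sum is over the permutations of $\{1,\dots,r\}$, with $\tau_0=\tau$ and $\tau_i=\tau_{i-1}+z_i-z_{\pi(i)}$. The integrand vanishes unless $z\in[-\gamma,1]^r$, so

$$|m(\mathbf a;\tau)|\le r!\,(1+\gamma)^r\prod_i\|a_i\|_\infty. \tag{A.4}$$

Each $\tau_i$ either equals $\tau$ identically or is a nonconstant affine function of $z$. Each $\tau_{i-1}+z_i$ is nonconstant, because its coefficients in $z$ sum to one. By dominated convergence, $m$ is continuous in $(\mathbf a,\tau)$.

**Lemma A.1.**

1) With $D_i=\operatorname{diag}(a_i(k/N))$, uniformly in $k$,
$$\mathbb E[D_0Z^*ZD_1\cdots Z^*ZD_r]_{k,k}-m(\mathbf a;k/N)\to0.$$

2) Under Assumptions 1 and 3, after the truncation (A.2),
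$$\theta_0^T\mathsf w\theta_0\to\int S_u(\omega)^r\,m(\mathbf a(\cdot,\omega);\tau)\,W(d\tau,d\omega)\quad\text{in }L^2.$$
The same holds for $N^{-1}\operatorname{Tr}\mathsf w$, with $W$ replaced by $d\tau\,d\bar\omega$.

*Proof.* The counting of pairings follows [13], [14].

For part 1, Wick's formula gives a sum over $\pi$ of Riemann sums for the integrals in (A.3). They converge along every sequence $k/N\to\tau$, by the dominated convergence argument above. This gives uniform convergence.

We prove part 2 in four steps.

*Step 1: partial autocorrelations are small on average.* Let
$$\Gamma(j)=\max_I\Big|\sum_{k\in I}g_kg_{k+j}\Big|,$$
where the maximum is over intervals. We claim that

$$N^{-1}\sum_{|j|<n}\Gamma(j)\to0. \tag{A.5}$$

Given $\epsilon>0$, choose greedily $0=k_0<k_1<\dots<k_L=n$, with $L\le1+\|\theta_0\|^2/\epsilon$, such that $\sum_{k_{i-1}<k<k_i}g_k^2\le\epsilon$ for all $i$. Put $c_i(j)=\sum_{k\le k_i}g_kg_{k+j}$. By Cauchy–Schwarz,
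$$\Gamma(j)\le2\sum_i|c_i(j)|+2\sqrt\epsilon\,\|\theta_0\|.$$
By Parseval's identity, $\sum_jc_i(j)^2\le\|\theta_0\|^2\sup_\omega|G_0|^2=o(N)$. Hence $\sum_j|c_i(j)|=o(N)$. Letting $N\to\infty$ and then $\epsilon\to0$ proves (A.5).

*Step 2: reduction to fixed lags.* Expand each entry of $X$ using $u(t)=\sum_mh(m)e(t-m)$, and expand each local matrix into its diagonals. Fix the filter lags $m_i,m_i'$ in the $i$th factor $X^TX$, and the diagonals $j_1,j_2,\dots$ of the local matrices. The corresponding term of $\theta_0^T\mathsf w\theta_0$ is $\prod_ih(m_i)h(m_i')$ times

$$\Upsilon=N^{-r}\sum_{z,z'\in\mathbb Z^r}\ \prod_{i=1}^re(z_i)e(z_i')\ \sum_kg_k\,g_{k+\ell(z,z')+\nu}\,f_{z,z'}(k),$$

where
$$\ell(z,z')=\sum_i(z_i-z_i'),\qquad \nu=\sum_i(m_i-m_i')-\sum_lj_l.$$

The factor $f_{z,z'}(k)$ is the product of the entries $r_{j_l}$ and of the indicators that all intermediate indices are in range. Every such index is $k$ plus an affine function of $(z,z')$. So $f_{z,z'}$ is a Lipschitz function of $k/N$ restricted to an interval, and its total variation is bounded uniformly in $z,z',N$. Each $z_i$ and $z_i'$ takes at most $N+n$ values. The sum over $k$ has modulus at most $\|\theta_0\|^2\prod_l\|r_{j_l}\|_\infty$.

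In $\mathbb E\Upsilon$ and $\mathbb E\Upsilon^2$, group the arguments of $e$ into blocks of equal values. A block of size one gives zero. By (A.2), a block of size $b\ge2$ contributes at most
$$(N+n)\,\mathbb E|e|^b\le CN^{b/2}\epsilon_N^{b-2}.$$
Therefore $\|\Upsilon\|_{L^2}\le C\prod_l\|r_{j_l}\|_\infty$, uniformly in $N$ and in the lags. Since $h$ and $(\|r_j\|_\infty)_j$ are summable, it suffices to find the $L^2$ limit of each $\Upsilon$.

The same bound shows that only pairings contribute in the limit. The requirement that different pairs take different values can be dropped at a cost $O(1/N)$.

*Step 3: unbalanced pairings vanish.* Given a pairing, $\ell$ is a linear form in the free variables, one for each pair. It vanishes identically if and only if every $z_i$ is paired with some $z_j'$ from the same copy of $\Upsilon$. Otherwise it takes each value for at most a fraction $C/N$ of the choices. By summation by parts, the sum over $k$ has modulus at most $C\,\Gamma(\ell+\nu)$. So (A.5) shows that such a pairing contributes $o(1)$.

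In particular, all pairings that connect the two copies in $\mathbb E\Upsilon^2$ are negligible. Thus $\operatorname{Var}\Upsilon\to0$.

*Step 4: balanced pairings.* The remaining pairings have $z_i'=z_{\pi(i)}$ for a permutation $\pi$. They contribute

$$\sum_kg_kg_{k+\nu}\sum_\pi N^{-r}\sum_zf_{z,z'}(k).$$

By condition 2 of Assumption 3, we may discard those $k$ within a fixed distance of $1$ or $n$. For the other $k$, every intermediate index that does not depend on $z$ is in range. As in part 1, the inner double sum then converges uniformly to (A.3), evaluated at the appropriate products of the functions $r_{j_l}(\tau,\tau)$. By (2), the limit of $\mathbb E\Upsilon$ is the integral of this function against $e^{i\nu\omega}W(d\tau,d\omega)$.

The exponential factorizes over the lags. Summing over each pair $(m_i,m_i')$ gives $S_u(\omega)$. Summing over each $j_l$ gives the symbol of that local matrix, which is even in $\omega$. This proves the first claim.

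For the trace, replace $g_kg_{k+j}$ throughout by $N^{-1}\mathbf 1\{j=0\}$. Then (A.5) is trivial, and (2) holds with $d\tau\,d\bar\omega$. ∎

### A.3. Proofs of Lemma 1 and Theorems 1 and 2

Only the even part of $\psi$ matters. By uniform approximation, we may take $\psi$ to be an even trigonometric polynomial. Its Toeplitz matrix $\Psi$ is local, and $E_N=\delta^T\Psi\delta$. Put

$$K=X\bar PX^T/s,\qquad R=(I+K)^{-1}=sQ^{-1},\qquad b=\theta_0-s^{-1}\bar PX^TRX\theta_0.$$

Then $\delta=-b+s^{-1}\bar PX^TR\bar V$. By (A.1), the quantities $R$, $RX$, $\bar PX^TR$ and $b$ are bounded. Conditionally on $X$, the linear and quadratic forms in $\bar V$ occurring in $F_N$ and $E_N$ thus have variance $O(1/N)$. Hence

$$\begin{aligned}F_N&=\log s+\frac1N\operatorname{Tr}\log(I+K)+\frac{\sigma^2}{sN}\operatorname{Tr}R+\frac1s\theta_0^TX^TRX\theta_0+o_p(1),\\ E_N&=b^T\Psi b+\frac{\sigma^2}{s^2N}\operatorname{Tr}(RX\bar P\Psi\bar PX^TR)+o_p(1).\end{aligned}\tag{A.6}$$

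Define the *frozen version at $\omega$* of each term by substituting

$$X\to\sqrt{S_u(\omega)}\,Z,\qquad\bar P\to\operatorname{diag}\big(p_\eta(k/N,\omega)\big),\qquad\Psi\to\psi(\omega)I,\qquad\theta_0\to e_k,$$

replacing transposes by adjoints, and taking expectations. Then $I+K$ becomes $Q_{x_\omega}$. Note also that
$$N^{-1}\operatorname{Tr}Q_x^{-1}=1-N^{-1}\operatorname{Tr}(DZ^*Q_x^{-1}Z).$$
So (11) and (13) assert that each term of (A.6) converges to the integral of its frozen limit. The integral is against $W$ for the terms containing $\theta_0$, and against $d\bar\omega$ for the traces.

By Lemma A.1, this assertion is true when $R$ and $\log(I+K)$ are replaced by polynomials in $K$. It remains to control that replacement, since $\|K\|$ need not be bounded.

Let $f(\lambda)$ be $1/(1+\lambda)$ or $\log(1+\lambda)$, and let $q$ be a polynomial. If $\mu$ is the spectral measure of $K$ at a vector $w$, then

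$$\|(f-q)(K)w\|^2+\|\bar PX^T(f-q)(K)w\|^2\le C\int(1+\lambda)(f-q)^2\,d\mu. \tag{A.7}$$

We use (A.7) with $w=X\theta_0$. We also use its average over the coordinate vectors, for which $\mu$ is the eigenvalue distribution of $K$.

In both cases, Lemma A.1 and (A.4) show that the $r$th moment of $\mu$ converges in probability to a number at most $C^{r+1}(r+1)!$. These numbers determine a measure $\mu_\infty$ with $\int e^{3a\lambda}d\mu_\infty\le C$ for some $a>0$. Moment convergence then implies $\int\varphi\,d\mu\to\int\varphi\,d\mu_\infty$ in probability, for every continuous $\varphi$ of polynomial growth.

The functions $q(\lambda)e^{-a\lambda}$, with $q$ a polynomial, are dense in $C_0[0,\infty)$ [21]. So for each $\epsilon>0$ there is a $q$ with $|f-q|\le\epsilon e^{a\lambda}$ on $[0,\infty)$. The right side of (A.7) is then at most $C\epsilon^2+o_p(1)$. By Cauchy–Schwarz, each term of (A.6) changes by at most $C\epsilon+o_p(1)$.

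The same argument applies to the frozen versions, using expected spectral measures and part 1 of Lemma A.1. It needs no lower bound on the kernel or on $S_u$, because $\|\bar PX^TR\|^2\le s\|\bar P\|/4$. The constants $a$ and $C$ can be chosen uniformly in $(\tau,\omega)$.

Taking $S_u=s=1$ and $p_\eta=x$, we see that the sequences in (8) are eventually within $C\epsilon$ of convergent sequences. Hence they converge. Their limits are uniform limits of linear combinations of the continuous functions (A.3), on every set of uniformly bounded $x$. This proves Lemma 1. Letting $\epsilon\to0$ in the comparison with (A.6) proves Theorems 1 and 2. ∎

### A.4. Proofs of Proposition 1 and Corollary 1

Fix $\omega$. In this subsection, let $Q=sQ_{x_\omega}$, $Q_0=\sigma^2Q_{x^0_\omega}$ and $T=Q^{-1/2}Q_0Q^{-1/2}$. By (11) and (12),

$$F(\eta,s)-F(\eta_0,\sigma^2)=\int\lim_N N^{-1}\mathbb E\operatorname{Tr}(T-I-\log T)\,d\bar\omega.$$

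We have $\operatorname{Tr}(T-I-\log T)\ge\|T^{1/2}-I\|_F^2$. With $H=Q_0-Q$, Cauchy–Schwarz and $(T^{1/2}+I)^2\preceq2(T+I)$ give

$$\|H\|_F^2=\operatorname{Tr}\big[(T-I)Q^{1/2}HQ^{1/2}\big]\le\|T^{1/2}-I\|_F\,\big\{2\operatorname{Tr}[H(Q+Q_0)HQ]\big\}^{1/2}.$$

The last trace has expectation $O(N)$ by Lemma A.1. So the integrand above is positive unless $N^{-1}\mathbb E\|H\|_F^2\to0$.

Wick's formula gives

$$\mathbb E\,Z^*Z=I,\qquad\mathbb E\big|[Z^*Z-I]_{k,l}\big|^2=1/N. \tag{A.8}$$

Put $\varphi=S_u(\omega)\,[p_{\eta_0}(\cdot,\omega)-p_\eta(\cdot,\omega)]$. Then (A.8) yields

$$N^{-1}\mathbb E\|H\|_F^2\to\Big(\sigma^2-s+\int\varphi\,d\tau\Big)^2+\int\varphi^2d\tau.$$

Since $S_u>0$ almost everywhere and the symbols are continuous, Proposition 1 follows.

Formula (14) follows from Proposition 1, Theorem 2 and (9). Under (12), the density of (13) at $\omega$ is the limiting mean square error of a linear estimator in the frozen model, with prior covariance $N^{-1}\operatorname{diag}(p_{\eta_0}(k/N,\omega))$ and noise variance $\sigma^2$. For every $N$ and $Z$, this error is minimized by the estimator that uses $p_{\eta_0}$ and $\sigma^2$. This proves the optimality claim. ∎

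### A.5. Proof of Theorem 3

Write $\langle\cdot\rangle=N^{-1}\mathbb E\operatorname{Tr}(\cdot)$ and $x_k=x(k/N)$. Put

$$A=Z^*Z,\qquad B=\operatorname{diag}(b_k),\qquad b_k=\sqrt{\frac{x_k}{1+x_k}},\qquad\Delta=B(A-I)B.$$

At finite $N$, we let $d$ and $d_2$ denote the Riemann sums $\langle B^2\rangle$ and $\langle B^4\rangle$. We have

$$I+\Delta=(I-B^2)+BAB\succ0,\qquad D-DZ^*Q_x^{-1}ZD=B(I+\Delta)^{-1}B. \tag{A.9}$$

Thus $\mathcal M(x)=\lim\langle B^2(I+\Delta)^{-1}\rangle$.

*Step 1: moments.* By (A.8), $\mathbb E\Delta=0$ and $\mathbb E[\Delta^2]_{k,k}=b_k^2d$. More generally, with $k_{r+1}=k_1$, Wick's formula gives

$$\mathbb E\prod_{i=1}^r[A-I]_{k_i,k_{i+1}}=N^{-r}\sum_\pi\#\big\{t\in\{1,\dots,N\}^r:\ t_i-k_{i+1}=t_{\pi(i)}-k_{\pi(i)}\ \text{for all }i\big\}.$$

The sum is over permutations without fixed points. Within a cycle of $\pi$, one $t_i$ determines the others. For $r=3$, there are two such permutations, both cyclic. For $r=4$, there are six cyclic ones and three products of two transpositions. In the latter case, a transposition $(i\,j)$ forces $k_i-k_{i+1}+k_j-k_{j+1}=0$, which determines one $k$ from the other three. Since $b_k\le1$,

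$$\langle B^2\Delta^2\rangle=d\,d_2,\qquad0\le\langle B^2\Delta^3\rangle\le2d^2d_2,\qquad\langle\Delta^4\rangle\le3d^3+6d^4. \tag{A.10}$$

*Step 2: parts 1 and 3.* We use
$$(I+\Delta)^{-1}=I-\Delta+\Delta^2(I+\Delta)^{-1}.$$
By Cauchy–Schwarz,
$$\langle B^2\Delta^2\rangle^2\le\langle B^2\Delta^2(I+\Delta)^{-1}\rangle\,\langle B^2(\Delta^2+\Delta^3)\rangle.$$
Together with (A.10), this gives (16).

Next, $(I+\Delta)^{-1}\preceq(1+\sup x)I$ by (A.9). Hence
$$\mathbb E[(I+\Delta)^{-1}]_{k,k}=1+O(b_k^2d),\qquad\mathbb E\big\|[(I+\Delta)^{-1}-I]e_k\big\|^2=O(b_k^2d).$$
Insert these estimates into
$$I-DZ^*Q_x^{-1}Z=B(I+\Delta)^{-1}BD^{-1}.$$
Its $k$th diagonal entry gives $\mathcal J$, and the norm of its $k$th column gives $\mathcal B$. We also get $\mathcal M=d+O(d^2)$, so (9) gives $\mathcal V$. Finally, $\det Q_x=\det(I+\Delta)\prod_k(1+x_k)$, and $0\le z-\log(1+z)\le z^2/(1+z)$ for $z>-1$. This gives $\mathcal L$ and completes (18).

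*Step 3: a resolvent bound.* Part 2 requires control of small eigenvalues that is independent of $x$. Consider first a square matrix of size $l$,
$$\tilde Z=l^{-1/2}\sum_j\zeta(j)E_j,\qquad [E_j]_{t,k}=\mathbf 1\{t-k=j\}.$$
For $a>0$, let $G=(I+a\tilde Z^*\tilde Z)^{-1}$ and $G'=(I+a\tilde Z\tilde Z^*)^{-1}$. Gaussian integration by parts gives

$$l-\mathbb E\operatorname{Tr}G=a\,\mathbb E\operatorname{Tr}(\tilde Z^*\tilde ZG)=\frac al\sum_j\mathbb E\operatorname{Tr}(E_j^TG'E_jG)=\frac al\,\mathbb E\int(w_\omega^*G'w_\omega)(w_\omega^*Gw_\omega)\,d\bar\omega,$$

where $w_\omega=(e^{ik\omega})_{k=1}^l$. Let $J$ be the reversal matrix. Since $J\tilde ZJ=\tilde Z^T$, we have $G'=J\overline GJ$, so the two quadratic forms are equal. Their frequency average is $\operatorname{Tr}G$. Jensen's inequality gives $l\ge(a/l)(\mathbb E\operatorname{Tr}G)^2$, that is, $\mathbb E\operatorname{Tr}G\le l/\sqrt a$.

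Now take $l=2m$, and let $A^{(1)}$ be the Gram matrix of $m$ consecutive columns of $\tilde Z$. Its law does not depend on which consecutive columns are chosen. The matrix $\mathbb E(I+aA^{(1)})^{-1}$ is diagonal, because the law of $\zeta$ is invariant under $\zeta(t)\mapsto e^{i\omega t}\zeta(t)$.

The inverse of a principal submatrix of a positive definite matrix is dominated by the same submatrix of the inverse. So the $k$th diagonal entry of $\mathbb E(I+aA^{(1)})^{-1}$ is at most $\mathbb EG_{k+i,k+i}$ for each $0\le i\le m$. Averaging over $i$ yields

$$\mathbb Ee^{-aA^{(1)}}\preceq\mathbb E(I+aA^{(1)})^{-1}\preceq2a^{-1/2}I. \tag{A.11}$$

*Step 4: small eigenvalues on the leading lags.* Assume now that $x$ is nonincreasing, that the integral $d$ is at most $1/100$, and that $N$ is large. The set $S=\{k:x_k\ge1\}$ has at most $2dN$ elements, so it lies in $\{1,\dots,m\}$ with $m=\lceil3dN\rceil$.

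Let $A_m$ be the Gram matrix of $N^{-1/2}[\zeta(t-k)]_{t\le N,\,k\le m}$. Select $L=\lfloor N/3m\rfloor\ge8$ blocks of $2m$ consecutive rows, separated by gaps of $m$ rows. These blocks use disjoint sets of variables $\zeta(t)$. Therefore
$$A_m\succeq\frac1{3L}\sum_{i=1}^LA^{(i)},$$
where the $A^{(i)}$ are independent copies of $A^{(1)}$.

Following [22], apply the Golden–Thompson inequality repeatedly. With (A.11), this gives
$$\mathbb E\operatorname{Tr}\exp\Big(-a\sum_iA^{(i)}\Big)\le m\,(2a^{-1/2})^L.$$
Let $\#\{H<z\}$ count the eigenvalues of a Hermitian matrix $H$ below $z$. Take $a=1/(3z)$. By interlacing,

$$\mathbb E\,\#\{A_{S,S}<z\}\le m\,\big(2e\sqrt{3z}\big)^L\le CNd^3z^4\qquad\text{whenever }2e\sqrt{3z}\le\tfrac12. \tag{A.12}$$

The last step keeps eight of the $L$ factors and bounds the others by $1/2$. It uses $L\ge1/(9d)-2$, which gives $2^{-L}\le Cd^2$. The constants here and below are absolute.

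*Step 5: part 2.* For vectors $w,w'$ and $0<\epsilon\le1/2$,
$$\|w+w'\|^2\ge\epsilon\|w\|^2-2\epsilon\|w'\|^2.$$
Split the coordinates into $S$ and its complement $S^c$. By (A.9),

$$I+\Delta\succeq\big(\epsilon B_SA_{S,S}B_S\big)\oplus\big(\tfrac12I-2\epsilon(I+\Delta_{S^c,S^c})\big).$$

Take $\epsilon=\sqrt\lambda$, where $0<\lambda\le\lambda_0$ and $\lambda_0$ is a small absolute constant. Since $B_S^2\succeq I/2$, interlacing gives

$$\#\{I+\Delta<\lambda\}\le\#\{A_{S,S}<2\sqrt\lambda\}+\#\Big\{\Delta>\frac1{16\sqrt\lambda}\Big\}.$$

The last count is at most $16^4\lambda^2\operatorname{Tr}\Delta^4$. By (A.10) and (A.12),
$$N^{-1}\mathbb E\,\#\{I+\Delta<\lambda\}\le Cd^3\lambda^2.$$
Summing over dyadic ranges of $\lambda$, the eigenvalues of $I+\Delta$ below $\lambda_0$ contribute at most $Cd^3$ to $\langle(I+\Delta)^{-1}\rangle$. On their eigenspace $\Delta^4\preceq I$. Hence

$$0\le\langle B^2\Delta^4(I+\Delta)^{-1}\rangle\le\lambda_0^{-1}\langle\Delta^4\rangle+Cd^3\le Cd^3.$$

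Now (17) follows from (A.10) and the identity
$$(I+\Delta)^{-1}=I-\Delta+\Delta^2-\Delta^3+\Delta^4(I+\Delta)^{-1}.\qquad∎$$

### A.6. Proof of Proposition 2

We first check Assumption 3. The sums in (2), including $\|\theta_0\|^2$, have variance $O(1/N)$. Their means converge to the values given by (12). Each $g_k$ has variance $O(1/N)$. Also $\mathbb E|G_0(\omega)|^4\le C$ and $\sup|G_0|^4\le2n\int|G_0|^4d\bar\omega$, so $\sup|G_0|^2=O_p(\sqrt N)$.

Thus every subsequence has a further subsequence along which Assumption 3 and (12) hold almost surely. Conditioning on $\theta_0$, Proposition 1 and Corollary 1 give consistency and (14).

Let $\bar\theta=\hat\theta(\eta_0,\sigma^2)$ and $\Pi=(P(\eta_0)^{-1}+\Phi^T\Phi/\sigma^2)^{-1}$. Given the data, $\theta_0-\bar\theta\sim\mathcal N(0,\Pi)$.

*Part 1.* Normalize $\|a_N\|=1$. With $(\bar\theta,\Pi)$ in place of $(\hat\theta,\hat\Pi)$, the ratio in (20) is exactly standard normal. Consistency gives
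$$(1-o_p(1))\,\Pi\preceq\hat\Pi\preceq(1+o_p(1))\,\Pi.$$
Moreover, $(a_N^T\Pi a_N)^{-1}\le a_N^T\Pi^{-1}a_N=O_p(N)$.

Given $X$, the process $(\eta,s)\mapsto\sqrt N\,a_N^T\delta(\eta,s)$ is centered Gaussian. By (A.1), its increments have standard deviation at most $C$ times the parameter distance, because $(\bar V,\theta_0)$ has covariance at most $CI/N$. By Dudley's entropy bound, its expected oscillation on a ball of radius $\epsilon$ is at most $C\epsilon$. Consistency therefore gives $\sqrt N\,a_N^T(\hat\theta-\bar\theta)=o_p(1)$, which proves (20).

*Part 2.* Evaluate $K$ and $R$ at $(\eta_0,\sigma^2)$. Section A.3 gives $N^{-1}\operatorname{Tr}(I-R)\to f_0$. This limit is positive because the limiting eigenvalue distribution of $K$ has positive mean.

Given the data, $\xi=X(\theta_0-\bar\theta)$ is $\mathcal N(0,\sigma^2(I-R)/N)$. Hence $\|\xi\|^2\to\sigma^2f_0$. By (A.1),
$$X(\hat\theta-\bar\theta)=\sigma^2\varrho(\eta_0,\sigma^2)-\hat s\,\varrho(\hat\eta,\hat s),$$
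whose norm is $o_p(1)$. This gives the limit of the EB output error.

Given $X$, we have $\bar Y\sim\mathcal N(0,\sigma^2R^{-1}/N)$ and $X\bar\theta=(I-R)\bar Y$. Therefore
$$\vartheta_N:=(X\bar\theta)^T(\bar Y-X\bar\theta)\to\sigma^2f_0.$$
Also $\|\bar Y\|^2\to\sigma_y^2$ by Lemma A.1.

Each $\hat Y_i/\sqrt N$ lies on the sphere with center $\bar Y/2$ and radius $\|\bar Y\|/2$. On the other hand, $\|X\bar\theta-\bar Y/2\|^2=\|\bar Y\|^2/4-\vartheta_N$. So $w_i=\hat Y_i/\sqrt N-X\bar\theta$ satisfies $\|w_i\|\ge\vartheta_N/\|\bar Y\|$.

The $w_i$ are functions of the data. A Gaussian union bound thus gives
$$\epsilon:=\max_i\frac{|w_i^T\xi|}{\|w_i\|}=O_p\Big(\sqrt{\log(2m_N)/N}\Big)=o_p(1).$$
Finally,
$$N^{-1}\|\hat Y_i-\Phi\theta_0\|^2=\|w_i-\xi\|^2\ge\|\xi\|^2+(\|w_i\|-\epsilon)^2-\epsilon^2,$$
which proves (21). ∎

### A.7. Proof of Proposition 3

Apply Lemma A.1 with all $A_i=I$. After the truncation (A.2), the moments of the eigenvalue distribution of $X^TX$ converge to $\mathbb E[S_u(U)^r]\,\mathbb E[\Lambda^r]$. By (A.4), these moments determine the law. The truncation changes $X$ by $o_p(1)$ in norm, so it does not affect the weak limit.

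For constant $x$, (9) gives $\mathcal M(x)=\gamma\,\mathbb E[x/(1+x\Lambda)]$. Thus (22) follows from (14).

The rest is the usual likelihood argument for Gaussian covariance parameters, cf. [23]. Let $\lambda_i$ be the eigenvalues of $XX^T$, and put $w_i=c_0\lambda_i/(\sigma^2+c_0\lambda_i)\in[0,1]$. By the first part, $N^{-1}\sum_iw_i^2\to2\mathcal I>0$. Given $X$, the first two derivatives of $F_N$ with respect to $\log c$ at $c_0$ are

$$\frac1N\sum_iw_i(1-\xi_i^2)\qquad\text{and}\qquad\frac1N\sum_i\big[w_i(1-w_i)(1-\xi_i^2)+w_i^2\xi_i^2\big],$$

where the $\xi_i$ are independent standard normal variables. By Lyapunov's theorem, $\sqrt N$ times the first derivative converges to $\mathcal N(0,4\mathcal I)$. The second derivative converges to $2\mathcal I$. Near $c_0$, the third derivative is bounded by $C(1+N^{-1}\sum_i\xi_i^2)$. Since $\hat c$ is consistent and $c_0$ is interior, Taylor's formula gives (23). ∎
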